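# Fast Stochastic Quadrature without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic quadrature estimates the partition function of a discrete graphical model from random tuples of at most $k$ parameter indices. Piatkowski and Morik (2018) normalized the distribution of these tuples in closed form. They also showed that, with precomputed tables, it can be sampled exactly in $\mathcal O(k^4+kn+|\mathcal C|)$ steps for a model with $n$ vertices and clique set $\mathcal C$. Their derivation counts equivalence classes of tuples. We give a proof that needs no such counting: a random tuple is what one sees when a single uniform joint state is read on independent uniform cliques. A one-line computation proves both the normalization and the correctness of the resulting sampler. This sampler needs no tables and takes $\mathcal O(kw)$ steps, where $w\le n$ is the largest clique size. For pairwise models, this is $\mathcal O(k)$. The original factorization and the bounds for the original sampler follow as corollaries.

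## 1 INTRODUCTION

Evaluating the likelihood of an undirected graphical model requires its partition function, which is intractable in general. Stochastic Clenshaw-Curtis quadrature (SCCQ) (Piatkowski and Morik, 2016) replaces the exponential function by a polynomial of degree $k$, expands the result into monomials in the $d$ parameters, and samples those monomials. The sampling distribution is called the *tuple mass*. Treated naively, it takes $\mathcal O(d^k)$ steps to normalize or to sample.

The main result of Piatkowski and Morik (2018), hereafter PM, removes this obstacle. It consists of a normalization formula (PM Theorem 3) and a fast exact sampler (PM Theorem 5), which is built on a factorization (PM Theorem 4). Their route starts from a closed form for the weight of each tuple. It then introduces five kinds of equivalence classes, counts them in two lemmas, and sums the counts with an identity for Stirling numbers. Their sampler decodes random ranks into combinations, partitions and permutations. We know of no shorter published derivation.

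Our proof never evaluates the weight of a tuple. That weight is defined as a sum over joint states, and we treat the summation variable as a latent random variable.

The ingredients of this approach are not new. Sampling a mixture through its latent variable is the composition method (Devroye, 1986), and drawing only the coordinates that are inspected is the principle of deferred decisions (Motwani and Raghavan, 1995). The stochastic series expansion (Sandvik and Kurkijärvi, 1991) samples a state jointly with an index sequence, by a Markov chain. Kar and Karnick (2012) estimate a power series from a random degree and a product of independent factors. Closest to our setting, Le Gall (2024) estimates matrix elements of powers of a local Hamiltonian from independently drawn local terms, and Edenhofer et al. (2025) estimate traces of polynomials from a uniformly drawn basis state. PM themselves draw a uniform state in the last stage of their sampler. What we add is the observation that the tuple mass is, directly from its definition, a mixture of product distributions.

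This has the following consequences:

- Normalization and exact sampling are proved by the same equation, with no auxiliary lemma and no cited result (Sections 3.1 and 3.2).
- The cost per sample drops from $\mathcal O(k^4+kn+|\mathcal C|)$ with precomputation to $\mathcal O(kw)$ without it.
- PM's factorization, the bounds for their own algorithm, and their estimators are recovered as by-products (Sections 3.3 and 4). The main proof does not depend on these.

## 2 NOTATION AND BACKGROUND

We mostly keep the notation of PM. Let $[n]=\{1,\dots,n\}$, and let $\mathbb U(A)$ be the uniform distribution on a finite set $A$. Empty products equal $1$.

**Graphical Models:** Each of the $n$ vertices $v\in V$ has a finite, non-empty state space $\mathcal X_v$. For $S\subseteq V$, put $\mathcal X_S=\prod_{v\in S}\mathcal X_v$. We write $\mathcal X=\mathcal X_V$ and denote the restriction of $\boldsymbol x\in\mathcal X$ to $S$ by $\boldsymbol x_S$. The clique set $\mathcal C$ may be any non-empty family of non-empty subsets of $V$, and $w=\max_{C\in\mathcal C}|C|$. A pairwise model with $m$ edges has $w\le2$ and $|\mathcal C|\le n+m$.

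**Exponential Families:** An index $j\in[d]$ is a pair $(C,\boldsymbol y)$ with $C\in\mathcal C$ and $\boldsymbol y\in\mathcal X_C$. The overcomplete sufficient statistic is

$$\phi(\boldsymbol x)_{(C,\boldsymbol y)}=\begin{cases}1,&\boldsymbol x_C=\boldsymbol y,\\0,&\text{otherwise.}\end{cases}$$

For $\boldsymbol\theta\in\mathbb R^d$, the partition function is $Z(\boldsymbol\theta)=\sum_{\boldsymbol x\in\mathcal X}\exp\langle\boldsymbol\theta,\phi(\boldsymbol x)\rangle$.

**Tuple Mass:** Let $q(z)=\sum_{i=0}^k\zeta_iz^i$ be a polynomial of degree $k\ge1$, intended to approximate $\exp$. For $\boldsymbol j\in[d]^i$, define

$$\chi^i_\phi(\boldsymbol j)=\sum_{\boldsymbol x\in\mathcal X}\prod_{r=1}^i\phi(\boldsymbol x)_{j_r},\qquad \|\chi^i_\phi\|_1=\sum_{\boldsymbol j\in[d]^i}\chi^i_\phi(\boldsymbol j).$$

The tuple mass chooses a length $i\in\{0,\dots,k\}$ and then a tuple of that length, with probabilities

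$$p(i)=\frac{|\zeta_i|\,\|\chi^i_\phi\|_1}{\tau},\qquad p(\boldsymbol j\mid i)=\frac{\chi^i_\phi(\boldsymbol j)}{\|\chi^i_\phi\|_1},\tag{1}$$

where $\tau=\sum_{i=0}^k|\zeta_i|\,\|\chi^i_\phi\|_1$.

**Cost Model:** An arithmetic operation, a comparison, an array access and a uniform random draw each count as one step. This convention is implicit in PM, whose bounds do not depend on the sizes of the state spaces. The cliques are stored as an array of vertex lists. The parameters of each clique form one block of $\boldsymbol\theta$, so a pair $(C,\boldsymbol y)$ is converted to its position in $\mathcal O(w)$ steps by reading $\boldsymbol y$ as a mixed-radix number.

## 3 STOCHASTIC QUADRATURE WITHOUT COUNTING

The proof concerns the following random tuple.

**Definition 1 (Random Readout)** *Let $\boldsymbol U\sim\mathbb U(\mathcal X)$ and $C_1,\dots,C_i\sim\mathbb U(\mathcal C)$ be mutually independent. The random readout of length $i$ is the tuple $\boldsymbol J\in[d]^i$ with entries $J_r=(C_r,\boldsymbol U_{C_r})$.*

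### 3.1 THE TUPLE MASS AND ITS NORMALIZATION

**Theorem 1 (Law and Normalization)** *For every $i\ge0$, the random readout of length $i$ has distribution $p(\cdot\mid i)$, and*

$$\|\chi^i_\phi\|_1=|\mathcal X|\,|\mathcal C|^i.$$

**Proof.** Condition on $\boldsymbol U=\boldsymbol x$. The entries of $\boldsymbol J$ are then independent. The entry $J_r$ equals $j=(C,\boldsymbol y)$ exactly when $C_r=C$ and $\boldsymbol x_C=\boldsymbol y$, which has probability $\phi(\boldsymbol x)_j/|\mathcal C|$. Averaging over $\boldsymbol x$ gives

$$\mathbb P(\boldsymbol J=\boldsymbol j)=\frac1{|\mathcal X|}\sum_{\boldsymbol x\in\mathcal X}\prod_{r=1}^i\frac{\phi(\boldsymbol x)_{j_r}}{|\mathcal C|}=\frac{\chi^i_\phi(\boldsymbol j)}{|\mathcal X|\,|\mathcal C|^i}.\tag{2}$$

These probabilities sum to one over $\boldsymbol j\in[d]^i$. Hence the denominator is $\|\chi^i_\phi\|_1$, and (2) equals $p(\boldsymbol j\mid i)$. ■

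Given $|\mathcal X|$, each normalizer thus costs one power and one product, which is the $\mathcal O(1)$ claim of PM Theorem 3. Alternatively, each follows from the previous one by a single multiplication. Moreover, $p(i)$ is proportional to $|\zeta_i||\mathcal C|^i$, so the length can be drawn in $\mathcal O(k)$ steps.

### 3.2 DIRECT INDEX TUPLE SAMPLER

Definition 1 is already an algorithm: draw $n$ vertex states and $i$ cliques, then copy the states of those cliques. This takes $\mathcal O(n+kw)\subseteq\mathcal O(kn)$ steps. Theorem 1 therefore proves that the tuple mass can be sampled exactly within PM's bound, with no rejection and no precomputation.

To remove the dependence on $n$, we draw states only where they will be read.

**Algorithm 1: Direct Index Tuple Sampler**

```
input   tuple length i
output  sample from p( . | i)
1: for r = 1 to i do
2:     C_r ~ U(set of cliques)
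3:     for v in C_r do x[v] ~ U(X_v)    // overwrite any earlier value
4: end for
5: return ((C_1, x[C_1]), ..., (C_i, x[C_i]))
```

The work array $\boldsymbol x$ needs no initialization, because line 5 reads only cells that line 3 has written.

**Theorem 2 (Sampling Complexity)** *For $0\le i\le k$, Algorithm 1 returns an exact sample from $p(\cdot\mid i)$ in $\mathcal O(kw)$ steps in the worst case.*

**Proof.** Condition on $C_1,\dots,C_i$, and let $S$ be their union. For $v\in S$, the final value of $x_v$ comes from the last draw at $v$. The cliques alone determine which draw this is, and distinct vertices use distinct draws. So $\boldsymbol x_S$ is uniform on $\mathcal X_S$, as is $\boldsymbol U_S$ in Definition 1. The output therefore has the law of the random readout, which is $p(\cdot\mid i)$ by Theorem 1. Each of the $i$ cliques is traversed twice, at a cost of $\mathcal O(w)$. ■

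This completes the proof of the main result. For pairwise models, $\mathcal O(k)$ replaces $\mathcal O(k^4+kn+m)$. That order is optimal, since writing down a tuple of length $k$ takes $k$ steps.

### 3.3 RECOVERING THE STAGEWISE SAMPLER

PM state their Theorems 4 and 5 for a particular stagewise procedure. Algorithm 1 makes that procedure unnecessary, but we derive both statements so that every part of the original result is covered.

Let $\left\{{i\atop l}\right\}$ be the number of partitions of $[i]$ into $l$ non-empty blocks. Call a tuple *realizable* if its entries agree on all shared vertices. A realizable tuple is determined by its clique tuple $\boldsymbol C$ and a joint state $\boldsymbol y\in\mathcal X_S$, where $S$ is the union of its cliques. Let $A\subseteq\mathcal C$ be the set of entries of $\boldsymbol C$, and let $l=|A|$.

**Corollary 1 (Factorization; PM Theorem 4)** *Tuples that are not realizable have mass zero. For realizable $\boldsymbol j$,*

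$$p(\boldsymbol j\mid i)=\underbrace{\frac{\binom{|\mathcal C|}{l}\left\{{i\atop l}\right\}l!}{|\mathcal C|^i}}_{\mathbb P(l\mid i)}\cdot\underbrace{\frac1{\binom{|\mathcal C|}{l}}}_{\mathbb P(A\mid l)}\cdot\underbrace{\frac1{\left\{{i\atop l}\right\}l!}}_{\mathbb P(\boldsymbol C\mid A,l,i)}\cdot\underbrace{\frac1{|\mathcal X_S|}}_{\mathbb P(\boldsymbol y\mid A,i)}.$$

**Proof.** A random readout is always realizable. Its clique tuple $\boldsymbol C$ is uniform on $\mathcal C^i$, and given $\boldsymbol C$, its state is uniform on $\mathcal X_S$. A clique tuple with entry set $A$ is a partition of $[i]$ into $l$ blocks together with a bijection from the blocks to $A$. Each of the $\binom{|\mathcal C|}{l}$ sets $A$ of size $l$ therefore arises from $\left\{{i\atop l}\right\}l!$ clique tuples. This gives the four conditional probabilities. By the chain rule and Theorem 1, their product is $p(\boldsymbol j\mid i)$. ■

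Since $\sum_l\mathbb P(l\mid i)=1$, we also obtain the other expression in PM Theorem 3:

$$\|\chi^i_\phi\|_1=|\mathcal X|\sum_{l=0}^i\left\{{i\atop l}\right\}\binom{|\mathcal C|}{l}\,l!.$$

PM's Algorithm 2 draws $l$, $A$, $\boldsymbol C$ and $\boldsymbol y$ in turn, the last three by decoding uniform ranks. When no tables are available, it calls the loopless generators of Ehrlich (1973). After linear-time initialization, these list the permutations of $[l]$, and the partitions of $[i]$ into $l$ blocks, in $\mathcal O(1)$ steps per item.

**Corollary 2 (Stagewise Complexity; PM Theorem 5)** *The stagewise sampler is exact and can be run in $\mathcal O\big(k^4+kn+|\mathcal C|+\left\{{i\atop l}\right\}+l!\big)$ steps. If partitions and permutations are tabulated, $\mathcal O(k^4+kn+|\mathcal C|)$ steps suffice. Both bounds hold with $k^2$ in place of $k^4$.*

**Proof.** Exactness is Corollary 1. We bound the cost of each stage.

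1. *Drawing $l$.* The recurrence $\left\{{i\atop l}\right\}=l\left\{{i-1\atop l}\right\}+\left\{{i-1\atop l-1}\right\}$ yields all values $\mathbb P(l\mid i)$ in $\mathcal O(k^2)$ steps.
2. *Decoding $A$ from its lexicographic rank $a$* (Buckles and Lybanon, 1977). Scan the cliques in order. Suppose that $t$ cliques remain, including the current one, and that $s\ge1$ must still be chosen. Then $B=\binom{t-1}{s-1}$ completions contain the current clique. Choose it if $a\le B$, and otherwise replace $a$ by $a-B$. If the scan continues, the next value of $B$ is $B(s-1)/(t-1)$ or $B(t-s)/(t-1)$, respectively. The total cost is $\mathcal O(k+|\mathcal C|)$.
3. *Decoding $\boldsymbol C$.* One division splits its rank into the ranks of a partition and a permutation. Finding these and assembling $\boldsymbol C$ costs $\mathcal O(k)$ with tables, and $\mathcal O\big(k+\left\{{i\atop l}\right\}+l!\big)$ with the generators.
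4. *Decoding $\boldsymbol y$.* Forming $S$, performing at most $n$ divisions, and writing the output cost $\mathcal O(kn)$.

Adding the four costs proves the claim. ■

## 4 PARTITION FUNCTION AND MARGINAL INFERENCE

The latent state also explains the estimators that PM use for approximate maximum-likelihood estimation. Draw a length $I$ according to (1), and then a random readout $\boldsymbol J$ of that length, with latent state $\boldsymbol U$. The SCCQ estimator is

$$\hat Z=\tau\,\operatorname{sgn}(\zeta_I)\prod_{r=1}^I\theta_{J_r}.$$

**Theorem 3 (Unbiasedness)** *For every $f:\mathcal X\to\mathbb R$,*

$$\mathbb E\big[f(\boldsymbol U)\hat Z\big]=\sum_{\boldsymbol x\in\mathcal X}f(\boldsymbol x)\,q\big(\langle\boldsymbol\theta,\phi(\boldsymbol x)\rangle\big).$$

**Proof.** By Theorem 1, the event $\{I=i,\ \boldsymbol U=\boldsymbol x\}$ has probability $|\zeta_i||\mathcal C|^i/\tau$. Given this event, the factors $\theta_{J_r}$ are independent, each with mean $\langle\boldsymbol\theta,\phi(\boldsymbol x)\rangle/|\mathcal C|$. The event thus contributes $f(\boldsymbol x)\,\zeta_i\langle\boldsymbol\theta,\phi(\boldsymbol x)\rangle^i$ to the expectation. Sum over $i$ and $\boldsymbol x$. ■

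Taking $f=1$ shows that $\hat Z$ is unbiased for the polynomial approximation to $Z(\boldsymbol\theta)$. This is PM Theorem 1 for discrete models.

For a marginal, fix $W\subseteq V$ and $\boldsymbol z\in\mathcal X_W$, and let $f$ be the indicator of $\boldsymbol x_W=\boldsymbol z$. Given $(\boldsymbol J,I)$, the state $\boldsymbol U$ is fixed on the union $S$ of the drawn cliques and uniform elsewhere. Hence

$$\mathbb E[f(\boldsymbol U)\mid\boldsymbol J,I]=\begin{cases}1/|\mathcal X_{W\setminus S}|,&\boldsymbol J\text{ agrees with }\boldsymbol z\text{ on }W\cap S,\\0,&\text{otherwise.}\end{cases}\tag{3}$$

Since $\hat Z$ is a function of $(\boldsymbol J,I)$, we may replace $f(\boldsymbol U)$ by (3) in Theorem 3. As $1/|\mathcal X_{W\setminus S}|=|\mathcal X_S|/|\mathcal X_{S\cup W}|$, this is exactly the importance weight of PM Section 4.1.

## 5 DEMONSTRATION

A small case can be checked by hand. Take three binary vertices, $\mathcal C=\{\{1,2\},\{2,3\}\}$, and $i=2$.

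| Realizable tuples | Number | $\chi^2_\phi$ of each | Probability of each under Algorithm 1 |
|---|---|---|---|
| Same clique twice | $2\cdot4=8$ | $2$ | $\frac14\cdot\frac14=\frac2{32}$ |
| Two different cliques | $2\cdot8=16$ | $1$ | $\frac14\cdot\frac18=\frac1{32}$ |

The weights sum to $32=|\mathcal X||\mathcal C|^2$, and each probability equals $\chi^2_\phi(\boldsymbol j)/32$, in agreement with (2).

## 6 CONCLUSION

The tuple mass of a discrete graphical model is the law of one uniform joint state read on independent uniform cliques. Equation (2) verifies this from the definitions and replaces the combinatorial derivation of fast stochastic quadrature. It also lowers the cost of a sample to $\mathcal O(kw)$ and removes all precomputed tables. The distribution of the samples is unchanged, so the accuracy of SCCQ and the number of samples it requires are the same as before.

## References

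Bill P. Buckles and M. Lybanon. Algorithm 515: Generation of a vector from the lexicographical index. *ACM Transactions on Mathematical Software*, 3(2):180–182, 1977.

Luc Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

Roman Edenhofer, Atsuya Hasegawa, and François Le Gall. Dequantization and hardness of spectral sum estimation. arXiv:2509.20183, 2025.

Gideon Ehrlich. Loopless algorithms for generating permutations, combinations, and other combinatorial configurations. *Journal of the ACM*, 20(3):500–513, 1973.

Purushottam Kar and Harish Karnick. Random feature maps for dot product kernels. In *Proceedings of the 15th International Conference on Artificial Intelligence and Statistics*, 2012.

François Le Gall. Classical algorithms for constant approximation of the ground state energy of local Hamiltonians. arXiv:2410.21833, 2024.

Rajeev Motwani and Prabhakar Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

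Nico Piatkowski and Katharina Morik. Stochastic discrete Clenshaw-Curtis quadrature. In *Proceedings of the 33rd International Conference on Machine Learning*, PMLR 48:3000–3009, 2016.

Nico Piatkowski and Katharina Morik. Fast stochastic quadrature for approximate maximum-likelihood estimation. In *Proceedings of the 34th Conference on Uncertainty in Artificial Intelligence*, 2018.

Anders W. Sandvik and Juhani Kurkijärvi. Quantum Monte Carlo simulation method for spin systems. *Physical Review B*, 43:5950–5961, 1991.
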